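\documentclass[journal,final]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\usepackage[mathscr]{eucal}

\newcommand{\br}{\mathbb{R}}
\newcommand{\rext}{\mathscr{R}_{\text{\rm ext}}}
\newcommand{\rop}{R_{\text{\rm op}}}
\newcommand{\per}{\mathscr{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\dist}[2]{\mathbf{dist}\left[#1;#2\right]}
\newcommand{\pr}[2]{\mathbf{Pr}_{#2}\left[#1\right]}
\newcommand{\spr}[2]{\left\langle #1;#2\right\rangle}

\newtheorem{define}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Fence Theorem for Tight Circumnavigation of Piecewise Analytic Group Objects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
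A robot with a limited turning capability is to travel around finitely many disjoint planar objects at a prescribed distance from them. Every object is a point or is bounded by a piecewise analytic Jordan loop, and the equidistant curve is assumed to contain a Jordan loop that leaves all objects on one side. Chernov and Matveev showed that the area reachable by a disc moving on the other side is bordered by a regular loop of bounded curvature, a fence, provided that the distances involved avoid certain exceptional values. We give a short proof of their theorem, which covers the exceptional values as well. It rests on one observation: a connected component of the set of admissible centers has a connected intersection with every not too large disc centered on the free side. This replaces the construction of the fence by rolling a disc along the equidistant curve.
\end{abstract}

\section{Introduction}
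A robot that inspects or guards a group of objects should ideally follow a curve of constant distance from the group. This curve typically has corners and enters narrow gaps, so a vehicle with a positive minimal turning radius cannot trace it. A natural substitute is the border of the area that can be swept by a disc moving in the free space. To serve as a reference path, this border must be a single regular loop with controlled curvature.

Chernov and Matveev \cite[Prop.~III.2]{CM23} established this for objects with piecewise analytic boundaries. They also described the set of centers of the disc and the nesting of the loops for different radii. We call their result the {\it fence theorem}. Its proof rolls a disc along the equidistant curve. This calls for a special partition of the curve, a study of contacts via differential inequalities, a rule for resuming the motion after a multiple contact, and an argument that identifies the resulting path. Finitely many distances, termed {\it bizarre}, are excluded. We know of no other proof of the entire theorem.

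Some of its ingredients belong to the theory of parallel sets; see, e.g., Brown \cite{Brown72}. Consider the points whose distance from a Jordan curve exceeds $R$. Vellis and Wu \cite[Lem.~4.3, 4.5]{VW14} proved that every component of this set is bounded by a Jordan curve, by first joining close points of the component with arcs of small diameter. Patrakeev and Volkov \cite[Thm.~4.1]{PV24} obtained the same conclusion with any bounded connected set in place of the curve. Leonardi, Neumayer, and Saracco \cite[Lem.~5.1]{LNS17} showed that if a Jordan domain has no necks of radius $R$, then its inner parallel set has reach at least $R$ in the sense of Federer \cite{Fed59}. If the reach of a simply connected compact set strictly exceeds $R$, its $R$-neighborhood is a regular Jordan domain; see the proof of \cite[Prop.~1.6]{Sar21}. For fences, however, necks must be allowed, and nearest points must be controlled at a distance of exactly $R$.

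This paper derives the fence theorem from a single connectedness property (Lem.~\ref{lem.key}), which is a quick consequence of Janiszewski's theorem and is akin to \cite[Lem.~4.3]{VW14}. Applied to small discs, it shows that the boundary of a component of admissible centers does not branch. Applied to larger discs, it shows that a point of the fence has only one nearest center, so the fence is a regular level curve of a distance function. No disc is rolled, and bizarre distances need no separate treatment. None of the above results is used: the external tools are three textbook facts of plane topology and Peano's existence theorem.

Section~\ref{sec.problem} recalls the setting, and Section~\ref{sec.main} lists the assumptions and results. Section~\ref{sec.prelim} prepares three lemmas, and Section~\ref{sec.fence} proves the fence theorem. Section~\ref{sec.bizarre} is a supplement on the finiteness of the set of bizarre distances.

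We use the following notations and terms:
\begin{itemize}
\item $\spr{\cdot}{\cdot}$ and $\|\cdot\|$, Euclidean inner product and norm;
\item $N(x,p):=(x-p)/\|x-p\|$;
\item $\ov{E}$ and $\partial E$, closure and boundary of $E$;
\item $\dist{x}{E}$, distance from $x$ to $E$;
\item $\pr{x}{E}$, set of the points of $E$ nearest to $x$;
\item $B(x,r)$ and $\ov{B}(x,r)$, open and closed discs with center $x$ and radius $r$; an ``$r$-disc'' is closed;
\item a {\it regular} curve admits a $C^1$ parametrization with nonvanishing velocity;
\item an {\it analytic arc} is the image of a compact interval under a map that is real-analytic near this interval; a single point is also such an arc.
\end{itemize}

\section{Fences in the problem of tight circumnavigation}
\label{sec.problem}
We follow the setting of \cite{CM23}. The objects are nonempty closed sets $D_1,\ldots,D_M\subset\br^2$ with union $D$. The robot has the minimal turning radius $R_{\min}>0$ and should keep as close as it can to the distance $d_0>R_{\min}$ from $D$.

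\begin{assumption}
\label{ass.per}
The boundary of $\{x:\dist{x}{D}\le d_0\}$ contains a Jordan loop $\per$ that has the whole of $D$ on one side.
\end{assumption}

The loop $\per$ is the {\it outer perimeter}. Its other side is an open set $\rext$, the {\it exterior}, which may be bounded or unbounded. Room for turning is reserved by means of a radius
\begin{equation}
\label{eq.rop}
\rop\in(R_{\min},d_0).
\end{equation}
A trajectory is {\it secure} if the robot stays in a $\rop$-disc that moves continuously and is contained in $\rext$ at all times.

\begin{define}
\label{def.loop}
The {\em patch} of a Jordan loop $\mathscr{L}\subset\ov{\rext}$ is its side that contains no objects. Let $\mathscr{L}$ be oriented so that the patch is on the right. It is an $(R_-,R_+)${\em -loop} if it is regular and its signed curvature, positive for left turns, satisfies
$$
-1/R_-\le\varkappa\le 1/R_+ .
$$
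\end{define}

At the junctions of smooth pieces, $\varkappa$ means either one-sided limit. We write $\ov{\rext}$ here since the loops of interest, both in \cite{CM23} and below, touch $\per$.

\section{Assumptions and main results}
\label{sec.main}
\begin{define}
\label{def.pa}
A Jordan loop is {\em piecewise analytic} if it is a cyclic concatenation of finitely many analytic arcs, each of which is a regular curve.
\end{define}

\begin{assumption}
\label{ass.obj}
The objects are pairwise disjoint, and each of them is a point or is bounded by a piecewise analytic Jordan loop.
\end{assumption}

The centers of the $R$-discs contained in $\rext$ form the open set
\begin{equation}
\label{eq.q}
Q(R):=\{c\in\rext:\dist{c}{\per}>R\}.
\end{equation}

\begin{prop}[Fence theorem]
\label{prop.fence}
Let Asm.~\ref{ass.per}, \ref{ass.obj} and \eqref{eq.rop} hold. Then the following is true for every $R>0$.
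\begin{enumerate}[{\bf (i)}]
\item Every connected component $V$ of $Q(R)$ is bounded by a piecewise analytic Jordan loop.
\item The union $U$ of the $R$-discs centered in $V$ is open and connected. Its boundary is a piecewise analytic $(R,d_0)$-loop with patch $U$. In particular, $\partial U$ is an $(R,\rop)$-loop; such $(R,\rop)$-loops are called {\em major}.
\item Every secure trajectory is contained in the patch of a major $(\rop,\rop)$-loop.
\item If $0<R_\ast\le R$, then the patch of a major $(R,\rop)$-loop is contained in the patch of exactly one major $(R_\ast,\rop)$-loop.
\end{enumerate}
\end{prop}

The proof is given in Sec.~\ref{sec.fence}. The major $(\rop,\rop)$-loops are the {\it fences} to be tracked. If the robot starts at a distance less than $R$ from $V$ and $R\ge\rop$, then (ii) and (iv) associate with $V$ a major $(R,\rop)$-loop and a fence whose patches contain the starting point. These are the initial fences of \cite[Prop.~III.4]{CM23}.

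\begin{remark}
\rm As in the definitions of \cite{CM23}, the parametrizations that make an arc analytic and regular may differ. This is unavoidable in (i). Let $D$ be the exterior of an ellipse with semi-axes $a>b$, and let $d_0+R=b^2/a$. Then $\partial Q(R)$ is the inner parallel curve of the ellipse at its least radius of curvature, and the curvature of $\partial Q(R)$ is unbounded.
\end{remark}

In \cite{CM23}, the theorem is stated for $R\ge R_\ast\ge\rop$ under the extra hypothesis that none of $d_0$, $d_0+\rop$, $d_0+R$ is bizarre in the following sense.

\begin{define}
\label{def.biz}
A {\em bridge} is a straight segment that meets $D$ exactly at its two ends and is normal to $\partial D$ at every end lying inside a smooth piece of $\partial D$. A number $d>0$ is {\em bizarre} if at least one of the following occurs:
\begin{enumerate}[{\bf a)}]
\item the curvature of $\partial D$, oriented with $D$ on the left, equals $-1/d$ at infinitely many points;
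\item infinitely many points at the distance $d$ from $D$ have more than one nearest point in $D$;
\item some bridge has length $2d$.
\end{enumerate}
\end{define}

The next fact is \cite[Prop.~III.1]{CM23}. The fence theorem no longer depends on it, but a brief proof is included in Sec.~\ref{sec.bizarre}.

\begin{prop}
\label{prop.biz}
Under Asm.~\ref{ass.obj}, only finitely many distances are bizarre.
\end{prop}

\section{Geometric preliminaries}
\label{sec.prelim}
Besides the Jordan curve theorem, we use two classical facts; see \cite{Newman,Kur}.
\begin{enumerate}[{\bf T1)}]
\item {\it Janiszewski's theorem.} Let two closed subsets of the sphere $\br^2\cup\{\infty\}$ have a connected intersection. If neither of them separates two given points, then neither does their union.
\item {\it Unicoherence of the plane.} If $\br^2$ is the union of two closed connected sets, then their intersection is connected. In particular, a connected open set with a connected complement has a connected boundary.
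\end{enumerate}

Let Asm.~\ref{ass.per} hold, and put
$$
F:=\br^2\setminus\rext,\qquad \delta(x):=\dist{x}{F}.
$$
The set $F$ is closed and connected, $\delta=\dist{\cdot}{\per}$ on $\rext$, and $Q(R)=\{\delta>R\}$. We fix $R>0$ and a component $V$ of $Q(R)$. Then $V$ is open and $\delta=R$ on $\partial V$. So $\partial V$ is a nonempty compact subset of $\rext$.

The following lemma is the core of the paper.

\begin{lemma}
\label{lem.key}
If $x\in\rext$ and $0<r\le R+\delta(x)$, then the set $V\cap B(x,r)$ is connected or empty.
\end{lemma}
\begin{IEEEproof}
Consider the closed sets $A:=\{\delta\le R\}$ and $E:=\br^2\setminus B(x,r)$. We have
$$
A\cap E=\bigcup_{a\in F}L_a,\qquad L_a:=\ov{B}(a,R)\setminus B(x,r).
$$
The point $\varphi(a):=a+RN(a,x)$ belongs to $L_a$, since its distance from $x$ is $\|a-x\|+R\ge r$. Any other point of $L_a$ can be moved to $\varphi(a)$ within $L_a$: rotate it about $x$ the shorter way until it meets the ray from $x$ through $a$, and then push it outwards along this ray. Since $x\notin F$, the map $\varphi$ is continuous on $F$, and so $\varphi(F)$ is connected. Hence $A\cap E$ is connected.

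The closures of $A$ and $E$ in the sphere intersect in the closure of $A\cap E$, which is connected. Two points of $V\cap B(x,r)$ are separated by neither of them, because $V$ and $B(x,r)$ are connected. By T1, these points lie in a connected subset of $Q(R)\cap B(x,r)$. This subset is contained in the component $V$.
\end{IEEEproof}

\begin{lemma}
\label{lem.disc}
{\bf i)} Every point of $\per$ lies on the boundary of an open disc of radius $d_0$ disjoint from $\ov{\rext}$.

{\bf ii)} Every point of $\partial V$ is at the distance $R+d_0$ from $D$ and lies on the boundary of an open disc of radius $R+d_0$ disjoint from $\ov{V}$.
\end{lemma}
\begin{IEEEproof}
All points of $\per$ are at the distance $d_0$ from $D$, and every segment from $\rext$ to $D$ meets $\per$. Hence, as in \cite[Prop.~III.3]{CM23},
$$
\dist{x}{D}=\delta(x)+d_0\qquad\forall x\in\rext .
$$
So in both claims, the disc can be centered at a point of $D$ nearest to the given one.
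\end{IEEEproof}

A finite union of analytic arcs is called a {\it net}. Analyticity enters through the following standard properties of nets; cf.\ \cite[Lem.~IV.2 and Sec.~V]{CM23}.

\begin{lemma}
\label{lem.net}
Let $\Sigma$ be a net.
\begin{enumerate}[{\bf i)}]
\item For $p\in\Sigma$ and all small $\ve>0$, the set $\Sigma\cap B(p,\ve)\setminus\{p\}$ consists of finitely many disjoint {\em branches}
\begin{equation}
\label{eq.branch}
p+t^m e_j(t),\qquad 0<t<\ve^{1/m},
\end{equation}
where $m\ge1$ is an integer and the unit vectors $e_j(t)$ are analytic on $[0,\ve^{1/m}]$.
\item Every Jordan loop in $\Sigma$ is piecewise analytic.
\item If $E$ is closed, $\partial E\subset\Sigma\subset E$, and $d>0$, then the set $\{x:\dist{x}{E}=d\}$ is contained in a net.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
{\bf i)} A nonconstant analytic arc visits $p$ finitely many times. So near $p$, the net consists of $p$ and finitely many pieces $p+s^kw(s)$, where $s\ge0$ is small, $w$ is analytic, and $w(0)\ne0$. Let $m$ be a common multiple of the exponents $k$. Substituting $s^{m/k}$ for $s$ makes all exponents equal to $m$. The analytic change of variable $t=s\|w(s)\|^{1/m}$ then gives \eqref{eq.branch}. Since $t^m$ is the distance from $p$, two branches can meet only at a common value of $t$. Finally, $e_i-e_j$ either vanishes identically or has no small positive zeros.

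{\bf ii)} A short arc of the loop that starts at $p$ remains connected after $p$ is removed. So it is an initial piece of one branch. It is analytic in $t$, and its velocity with respect to the parameter $t^m$ equals $e_j+te_j'/m$. This velocity is continuous and nonzero up to $t=0$. The claim follows by compactness of the loop.

{\bf iii)} Cut the nonconstant arcs $\gamma$ of $\Sigma$ at the finitely many zeros of $\gamma'$. Near an end $s=0$ of a resulting piece, $\gamma'(s)=s^kw(s)$ with $w(0)\ne0$. So the unit normal $\nu$ extends analytically to the ends. If $\dist{x}{E}=d$ and $p\in\pr{x}{E}$, then $p\in\Sigma$, and either $x-p$ is normal to a piece at $p$, or $p$ is an end of a piece or a one-point arc. Hence $x$ lies on one of the arcs $\gamma\pm d\nu$ or on one of finitely many circles of radius $d$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop.fence}}
\label{sec.fence}
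We keep $R$ and $V$ fixed and put $f(x):=\dist{x}{\ov{V}}$. Since $V$ is open, the union of the $R$-discs centered in $V$ is
$$
U=\{f<R\}.
$$
This set is open, connected, and contained in $\rext$.

The next lemma turns Lem.~\ref{lem.key} into uniqueness of nearest points. The opposite passage, from positive reach to connected intersections with balls, is well known \cite{BLW19}. The arguments for ii) and iii) are standard and follow the ideas of \cite[Thm.~4.8]{Fed59}.

\begin{lemma}
\label{lem.proj}
Let $G:=\{0<f\le R\}$ and $x\in G$.
\begin{enumerate}[{\bf i)}]
\item The set $\pr{x}{\ov{V}}$ consists of one point $\pi(x)$. The maps $\pi$ and $n(x):=N(x,\pi(x))$ are continuous on $G$.
\item As $y,z\to x$ in $\br^2$,
\begin{equation}
\label{eq.diff}
f(y)-f(z)=\spr{n(x)}{y-z}+o(\|y-z\|).
\end{equation}
\item The point $\psi(x):=\pi(x)+Rn(x)$ satisfies $f(\psi(x))=R$.
\end{enumerate}
\end{lemma}
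\begin{IEEEproof}
{\bf i)} Let first $x\notin\rext$ and $c\in\pr{x}{\ov{V}}$. Since $B(c,R)\subset\rext$, we have $\|x-c\|=R$ and $x\in\per$. So $B(c,R)$ is externally tangent at $x$ to the disc from i) in Lem.~\ref{lem.disc}. This determines $c$.

Now let $x\in\rext$. By Lem.~\ref{lem.key}, the nested compact sets
$$
\ov{V\cap B(x,r)},\qquad f(x)<r\le R+\delta(x),
$$
are connected. Hence so is their intersection $\pr{x}{\ov{V}}$. If it is not a point, it contains an open arc $\Gamma\subset\partial V$ of the circle $\partial B(x,f(x))$. For $c\in\Gamma$, the disc from ii) in Lem.~\ref{lem.disc} misses $\Gamma$ and so is tangent to $\Gamma$ at $c$. The tangency is external: otherwise this disc, whose radius exceeds $f(x)$, would contain $\Gamma\setminus\{c\}$. These discs and $B(x,f(x))$ miss $V$ and together cover a neighborhood of $\Gamma$, except for $\Gamma$ itself. So the open set $V$ misses this neighborhood, contrary to $\Gamma\subset\partial V$.

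Thus $\pi(x)$ is well defined. By compactness, the points of $\pr{y}{\ov{V}}$ tend to $\pi(x)$ as $y\to x$ in $\br^2$. This gives the continuity.

{\bf ii)} For $c\in\pr{y}{\ov{V}}$, convexity of the norm yields
$$
f(y)-f(z)\ge\|y-c\|-\|z-c\|\ge\spr{N(z,c)}{y-z},
$$
where $N(z,c)\to n(x)$. Interchanging $y$ and $z$ gives the opposite estimate.

{\bf iii)} If $f(x)=R$, then $\psi(x)=x$. Otherwise, Peano's theorem provides a maximal forward solution of $\dot y=n(y)$, $y(0)=x$ in the open set $\{0<f<R\}$. It has unit speed, and $f$ grows along it at unit rate by \eqref{eq.diff}. So it ends at a point $y_\ast$ with $f(y_\ast)=R$ and $\|y_\ast-x\|\le R-f(x)$. Then
$$
R\le\|y_\ast-\pi(x)\|\le\|y_\ast-x\|+\|x-\pi(x)\|\le R.
$$
Equality throughout means that $y_\ast=\psi(x)$.
\end{IEEEproof}

{\it Proof of Proposition~\ref{prop.fence}:}

{\bf (i)} By ii) in Lem.~\ref{lem.disc} and iii) in Lem.~\ref{lem.net} with $E:=D$, the set $\partial V$ lies in a net. Let $p\in\partial V$, and let $B:=B(p,\ve)$ be as in i) of Lem.~\ref{lem.net}, with $\ve\le R$. The branches are graphs over the polar radius, so they cut $B\setminus\{p\}$ into finitely many connected open sectors. Each sector misses $\partial V$, and so lies either in $V$ or outside $\ov{V}$.

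Every point of $\partial V$ is a limit of points of $V$ and, by ii) in Lem.~\ref{lem.disc}, of points outside $\ov{V}$. Hence sectors of both kinds occur, and $\partial V\cap B$ consists of $p$ and exactly those branches that separate sectors of different kinds. The number of these branches is even, say $2k\ge2$, and $V\cap B$ has $k$ components. By Lem.~\ref{lem.key}, $k=1$. Thus $\partial V$ is a compact one-dimensional manifold without boundary.

The set $\{\delta\le R\}$ is connected, being the union of the $R$-discs centered in $F$. It contains the boundary of every component of $Q(R)$, so $\br^2\setminus V$ is connected too. By T2, $\partial V$ is connected and hence is a Jordan loop. It is piecewise analytic by ii) in Lem.~\ref{lem.net}.

{\bf (ii)} {\it The boundary of $U$ is regular.} Let $f(x)=R$, and direct the ordinate axis along $n(x)$. By \eqref{eq.diff}, in a small square centered at $x$, the function $f$ strictly increases with the ordinate, is less than $R$ on the bottom side, and exceeds $R$ on the top side. So in this square, $\{f=R\}$ is the graph of a function, and $U$ lies below it. Formula \eqref{eq.diff} also shows that this function is Lipschitz and that the graph has a tangent orthogonal to $n(y)$ at each of its points $y$. Since $n$ is continuous, $\partial U=\{f=R\}$ is a one-dimensional $C^1$ manifold. It is compact since so is $\partial V$.

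{\it It is a single piecewise analytic loop.} A connected open set whose boundary is a Jordan loop is one of the sides of this loop. So by (i), $\br^2\setminus\ov{V}$ is the other side of $\partial V$ and is connected. Extend $\psi$ by the identity on $\{f\ge R\}$. By Lem.~\ref{lem.proj}, the extended map is continuous and takes $\br^2\setminus\ov{V}$ onto $\br^2\setminus U$. Hence $\br^2\setminus U$ is connected, and by T2 so is $\partial U$. Thus $\partial U$ is a regular Jordan loop. Its side $U\subset\rext$ contains no objects and so is its patch. The loop is piecewise analytic by iii) and ii) in Lem.~\ref{lem.net}, where $E:=\ov{V}$ and the initial net is $\partial V$.

{\it The curvature is within the bounds.} Let $x$ be a point near which $\partial U$ is smooth; this excludes finitely many points. The disc $B(\pi(x),R)\subset U$ touches $\partial U$ at $x$ from the right. Hence $\varkappa(x)\ge-1/R$. If $x\in\per$, the disc from i) in Lem.~\ref{lem.disc} touches $\partial U$ at $x$ from the left, and so $\varkappa(x)\le1/d_0$.

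To treat the remaining points, take any $y\in\partial U\setminus\per$, and let $c:=\pi(y)$ and $a\in\pr{c}{\per}$. The discs $B(y,R)$ and $B(a,R)$ are different, miss $\ov{V}$, and have $c$ on their boundaries. This is impossible if $\partial V$ is smooth near $c$, since both discs would be tangent to $\partial V$ at $c$ on the side opposite to $V$. So the continuous map $\pi$ takes finitely many values on $\partial U\setminus\per$ and is locally constant there. Hence $\partial U\setminus\per$ is locally an arc of a circle of radius $R$ with the center on the right, and $\varkappa=-1/R$ on it.

Thus $-1/R\le\varkappa\le1/d_0<1/\rop$ outside finitely many points. On either side of such a point, $\varkappa=\det(\gamma',\gamma'')/\|\gamma'\|^3$ is a bounded ratio of analytic functions, where $\gamma$ is an analytic parametrization. So the one-sided limits exist and obey the same bounds.

{\bf (iii)} The center of the disc that accompanies a secure trajectory moves continuously in $Q(\rop)$, and so stays in one component. It remains to apply (ii) with $R:=\rop$.

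{\bf (iv)} Let $V_\ast$ be the component of $Q(R_\ast)$ that contains $V$. For $c\in V$ and $x\in\ov{B}(c,R)$, put
$$
c_\ast:=c+(1-R_\ast/R)(x-c).
$$
The segment $[c,c_\ast]$ has length at most $R-R_\ast$, so $\delta>R_\ast$ on it and $c_\ast\in V_\ast$. Also, $\|x-c_\ast\|\le R_\ast$. Hence $U$ lies in the patch generated by $V_\ast$. (This step and (iii) are as in \cite{CM23}.)

Conversely, let $U$ lie in the patch $U'$ generated by a component $V'$ of $Q(R_\ast)$, and let $c\in V$. Then $\ov{B}(c,R_\ast)\subset U'$. If $c\notin\ov{V'}$, then iii) in Lem.~\ref{lem.proj}, applied to $V'$ and $R_\ast$, gives a point $\psi(c)\notin U'$ at a distance less than $R_\ast$ from $c$. This is impossible. So $c\in\ov{V'}\cap Q(R_\ast)=V'$, and $V'=V_\ast$. \hfill\IEEEQED

\section{Proof of Proposition~\ref{prop.biz}}
\label{sec.bizarre}
In this section only, we use the analytic Morse--Sard theorem \cite{SS72}: a real-analytic function on an open subset of $\br^n$ takes finitely many values at the critical points that lie in a given compact subset.

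Cut $\partial D$ into arcs $\gamma_j$ as in the proof of iii) in Lem.~\ref{lem.net}. Include their ends and the pointwise objects in the list as constant arcs. We examine the cases from Defn.~\ref{def.biz}.

{\bf Case a).} On some nonconstant arc, the analytic function $d^2\det(\gamma_j',\gamma_j'')^2-\|\gamma_j'\|^6$ has infinitely many zeros and so vanishes identically. Each arc admits at most one such $d$.

{\bf Case c).} The squared length of a bridge is a critical value of one of the functions $\|\gamma_j(s)-\gamma_k(t)\|^2$ on its compact parameter rectangle. There are finitely many such values.

{\bf Case b).} We show that b) implies c). Let $\Sigma_d$ be the net built in the proof of iii) in Lem.~\ref{lem.net} for $E:=D$. By i) in that lemma and compactness, $\Sigma_d$ is a smooth curve near all but finitely many of its points. Also, only finitely many points are visited by its arcs with zero velocity. So b) yields a point $x$ outside these two finite sets with $\dist{x}{D}=d$ and with two nearest points $p\ne p'$ in $D$. By the construction of $\Sigma_d$, each of the vectors $x-p$ and $x-p'$ is orthogonal to the velocity of an arc passing through $x$. Hence both are normal to $\Sigma_d$ at $x$, and so they are opposite. Thus $[p,p']$ is a bridge of length $2d$. \hfill\IEEEQED

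\end{document}
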